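\documentclass{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title{A Randomized Approximation Scheme for the Hamiltonian $p$-Median Problem in Metrics of Fixed Doubling Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section*{Abstract}
Given a complete weighted graph on $n$ vertices and an integer $p$, the goal of the Hamiltonian $p$-median problem is to partition the vertices into exactly $p$ cycles, each with at least three vertices, as cheaply as possible. For metric weights, ratio 3 is known for $p$ up to about $n/5$, and ratio 51 for general $p$. We show that, for every fixed $\varepsilon>0$ and every fixed bound on the doubling dimension of the metric, a randomized algorithm finds a $(1+\varepsilon)$-approximate solution with high probability in $n^{4+o(1)}$ time. The number $p$ is part of the input, may take any feasible value, and is met exactly. The result covers Euclidean instances of any fixed dimension. For $p=n/3$, it gives an approximation scheme for partitioning the points of such a metric into triangles of minimum total perimeter.

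\noindent {\bf Keywords:} Hamiltonian $p$-median problem, approximation schemes, doubling dimension, triangle partition

\section{Introduction}

Given a complete graph $G=(V,E)$ on $n$ vertices, nonnegative edge weights $c$ obeying the triangle inequality, and an integer $1\le p\le n/3$, a solution of the Hamiltonian $p$-median problem (H$p$MP) is a partition of $V$ into exactly $p$ cycles, each with at least three vertices. The objective is to minimize the total weight of the cycles. The metric $c$ has \emph{doubling dimension} at most $d$ if every ball can be covered by $2^d$ balls of half its radius. Point sets in $\mathbb{R}^k$, under any norm, have doubling dimension $O(k)$.

At one end of the range of $p$ lies the traveling salesman problem (TSP), with $p=1$. At the other end, with $p=n/3$, lies the problem of partitioning the points into triangles of minimum total perimeter. The TSP is NP-hard in the plane \cite{Pap77}. Unless P${}={}$NP, it has no polynomial time approximation scheme in general metrics \cite{PapYan93}, or even in Euclidean spaces of logarithmic dimension \cite{Tre00}. An approximation scheme for the H$p$MP therefore requires some restriction on the metric.

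The H$p$MP goes back to Branco and Coelho \cite{BraCoe90}, and exact and heuristic methods can be found in \cite{Gol14,Erd16,Mar16}. Soares and Pereira \cite{SoaPer22} gave an $O(n^6)$ algorithm with ratio 3 for $p\le\lceil (n-2\lceil n/5\rceil)/3\rceil$. Barrett et al.\ \cite{Bar21} obtained ratio 4 for $p\le n/5$ and ratio 51 for larger $p$. For $p=n/3$, ratio $8/3$ follows from Goemans and Williamson \cite{GoeWil95}. For the TSP, approximation schemes are due to Arora \cite{Aro98} and Mitchell \cite{Mit99} in the Euclidean case, and to Bartal, Gottlieb and Krauthgamer \cite{BGK16}, building on Talwar \cite{Tal04}, in fixed doubling dimension. The latter scheme has been extended to Steiner forest and prize-collecting problems \cite{CHJ18,CJJ17}.

Soares and Pereira observed ratios far below 3 on Euclidean instances, and asked for a better ratio, a better running time, and the removal of the restriction on $p$. In this paper, we obtain all three in fixed doubling dimension. For fixed $d$ and $\varepsilon$, we give a randomized $(1+\varepsilon)$-approximation algorithm that runs in $n^{4+o(1)}$ time for every feasible $p$ (Theorem \ref{thm}). We know of no earlier approximation scheme for the H$p$MP with $p$ in the input, even in the plane.

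The TSP schemes do not apply directly. Their patching step merges the cycles that cross a boundary, and for $p$ near $n/3$ a lost cycle cannot be recovered elsewhere. Also, the scheme of \cite{BGK16} detects dense parts of the instance with spanning trees and solves them separately. In the H$p$MP, a spanning tree may be arbitrarily heavier than the optimum, and a part of the instance need not be solvable on its own. We never cut dense parts off. We group them into \emph{bundles}, in the analysis only, and inside a bundle we redistribute vertices among the short cycles without changing their number or sizes. A cluster may still be crossed by many cycles. Our dynamic program handles these with a single \emph{spare path}, from which vertices are withdrawn when needed.

Several ingredients are borrowed. Portals and patching come from \cite{Aro98}, and the hierarchy of random balls from \cite{Tal04}. From \cite{BGK16} we take scales that grow by a small power of $\log n$, the distinction between sparse and dense balls, and the idea of letting the dynamic program choose among several sampled radii. Paying separately for objects that are cut far above their own scale is in the spirit of \cite{CFS21}. Splitting triples off a cycle to raise the number of cycles is used in \cite{SoaPer22}.

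Section \ref{sec:alg} contains the algorithm and its analysis. Section \ref{sec:conc} discusses limitations and open questions.

\section{The Approximation Scheme}\label{sec:alg}

We begin with notation. An integer $d\ge1$ bounding the doubling dimension and a number $0<\varepsilon\le1$ are fixed, and the constants in $O(\cdot)$ and $o(\cdot)$ depend only on them. We assume that $n$ exceeds a constant depending on $d$ and $\varepsilon$, since smaller instances can be solved by enumeration. Arithmetic operations and uniform random draws take unit time.

We write $c(u,v)$ for the distance between two vertices, which may be zero, and $H^*$ for an optimal solution. For a multigraph $H$, its weight is $c(H)$, and $\delta_H(S)$ is the number of its edges that \emph{leave} $S$, that is, have exactly one end in $S$. The closed ball of radius $\rho$ around $x$ is $B(x,\rho)$. An \emph{$\alpha$-net} of a set $A$ is a maximal subset of $A$ with pairwise distances greater than $\alpha$, so every point of $A$ is within distance $\alpha$ of the net. We use the dimension only through the standard \emph{packing bound}: a ball of radius $\rho\ge\alpha$ contains at most $(4\rho/\alpha)^d$ points with pairwise distances greater than $\alpha$.

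The parameters are
\[
s=\big\lceil(\log_2 n)^{1/(4d+4)}\big\rceil,\quad L=\lceil\log_s n^5\rceil,\quad h=4d+6,\quad r=s^{d+1},\quad K=\lceil 100/\varepsilon\rceil .
\]
Thus $h$ and $K$ are constants, $s$ exceeds any constant that we need, and
\begin{equation}\label{eq:par}
L=O(\log n/\log\log n),\qquad L\le s^{h-2},\qquad s^{2d+2}=O(\sqrt{\log n}).
\end{equation}

The algorithm starts from a crude estimate of the optimum. Call $\beta$ \emph{acceptable} if the components $C_1,\dots,C_q$ of the graph $(V,\{e:c_e\le\beta\})$ all have at least three vertices and satisfy $q\le p\le\sum_i\lfloor |C_i|/3\rfloor$.

\begin{lemma}\label{lem:scale}
The smallest acceptable edge weight $\beta$ satisfies $\beta\le c(H^*)\le n^2\beta$. Both $\beta$ and a solution of weight at most $n^2\beta$ can be found in $O(n^3)$ time.
\end{lemma}
\begin{proof}
The largest edge weight in $H^*$ is acceptable, because every component at that threshold is a union of cycles of $H^*$. Conversely, the components at threshold $\beta$ can be divided into exactly $p$ groups of at least three vertices. Arbitrary cycles on these groups use $n$ edges, each of weight at most $n\beta$. Kruskal's algorithm lists the components at all thresholds.
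\end{proof}

If $\beta=0$ we are done. Otherwise, scale the weights so that $\beta=n^2$, and hence $n^2\le c(H^*)\le n^4$. A \emph{region} is a component of $(V,\{e:c_e\le n^4\})$. Every cycle of $H^*$ lies in one region, and every region has diameter at most $n^5\le s^L$.

Consider a region $R$. From now on, balls are taken inside $R$. For $-1\le j<L$, fix an $s^j$-net $N_j$ of $R$ and an order on it. A \emph{center of level $j$} is a pair $(x,j)$ with $x\in N_j$ and $0\le j<L$. Each center draws $h+1$ radii uniformly from $[s^j,2s^j]$, all draws being independent. A \emph{selection} picks one of these radii, and so one ball around $x$, for each center.

Given a selection, let $\varphi_j(v)$ be the first center of level $j$ whose ball contains $v$. For $0\le i\le L$, let $P_i$ be the partition of $R$ by the value of $(\varphi_i,\dots,\varphi_{L-1})$, so that $P_L=\{R\}$. The parts of $P_i$ are the \emph{cells of level $i$}. They have diameter at most $4s^i$. For $i\ge1$, each of them is the union of $O(s^d)$ cells of level $i-1$, its \emph{children}. We define the \emph{excess} of a multigraph $H$ on $R$, under this selection, as
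\[
\Phi(H)=\sum_{i=0}^{L-1}\ \sum_{S\in P_i}\Big(s^{i-h}\,\delta_H(S)+s^{i+1}\max\{\delta_H(S)-r,\,0\}\Big).
\]
Every edge leaving a cell pays a very small fee, and every such edge beyond the first $r$ pays roughly the diameter of the parent cell. The following proposition, proved in Section \ref{sec:dp}, says that we can compete with every solution of small excess.

\begin{proposition}\label{pro:dp}
For any outcome of the draws, one can compute in $|R|^4n^{o(1)}$ time, for all $1\le q\le |R|/3$, a partition $H_{R,q}$ of $R$ into $q$ cycles such that
\[
c(H_{R,q})\le c(H)+O\big(\Phi(H)+|R|\big)
\]
for every selection and every partition $H$ of $R$ into $q$ cycles.
\end{proposition}

Algorithm \ref{alg} summarizes the scheme.

\begin{algorithm}[htpb]
\begin{algorithmic}[1]
\State Compute $\beta$. If $\beta=0$, return the solution of Lemma \ref{lem:scale}.
\State Scale the weights so that $\beta=n^2$, and compute the regions.
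\For{each region $R$}
  \State Construct the nets $N_j$ and draw $h+1$ radii for each center.
  \State Compute the partitions $H_{R,q}$ of Proposition \ref{pro:dp}.
\EndFor
\State By a knapsack recursion, choose integers $1\le q_R\le |R|/3$ with sum $p$ that minimize $\sum_R c(H_{R,q_R})$.
\State {\bf Return} the union of the partitions $H_{R,q_R}$.
\end{algorithmic}
\caption{H$p$MP approximation scheme.}
\label{alg}
\end{algorithm}

It remains to show that, for some selection, a nearly optimal solution has small excess. In Sections \ref{sec:bundles} and \ref{sec:structure} we fix a region $R$, let $H^*_R$ be the part of $H^*$ inside it, and put $W=c(H^*_R)$. The constructions in these two sections belong to the analysis and are not carried out by the algorithm.

\subsection{Forming bundles and selecting radii}\label{sec:bundles}

A cycle is \emph{short} if it has at most $K$ vertices, and \emph{long} otherwise. Let $U$ be the set of vertices on long cycles of $H^*_R$. A multigraph on $U$ is \emph{admissible} if all its degrees are even and each long cycle of $H^*_R$ has all its vertices in one component. Let $F$ be an admissible multigraph of minimum weight, and let $G_0$ consist of $F$ and the short cycles of $H^*_R$. The long cycles themselves form an admissible multigraph, so $c(G_0)\le W$.

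The \emph{basic items} are the edges of $F$ and the short cycles of $H^*_R$. The weight $w(I)=c(I)$ of a basic item is at least its diameter.

\begin{lemma}\label{lem:sparse}
For every $t>0$ and $x\in R$, only $O(1)$ basic items have weight in $(t,2t]$ and a vertex in $B(x,t)$.
\end{lemma}
\begin{proof}
These items lie in $B(x,3t)$. Partition this ball into $Q=O(1)$ parts of diameter at most $t/(2K)$.

Suppose that three of the items are edges $u_1v_1,u_2v_2,u_3v_3$, with all $u_i$ in one part and all $v_i$ in another. Replace the first two edges by $u_1u_3,u_2u_3,v_1v_3,v_2v_3$, omitting loops. The result is admissible and lighter than $F$, a contradiction. So at most $2Q^2$ of the items are edges.

Suppose that $m$ of the items are cycles. List their vertices part by part, divide the list into $m$ consecutive groups with the same sizes as the cycles, and form a cycle on each group. A group inside one part gives weight at most $t/2$. At most $Q$ groups are not inside one part, and each gives weight at most $6Kt$. Since $H^*$ is optimal, $mt\le mt/2+6KQt$. Hence $m\le12KQ$.
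\end{proof}

Lemma \ref{lem:sparse} concerns a single scale. A ball may still contain a large total weight of much smaller items, and bundles deal with this. Initially all basic items are \emph{live}. For $k=-1,0,\dots,L-2$, \emph{round $k$} proceeds as follows.
\begin{itemize}
\item Attach each live item of weight at most $s^k$ to a point of $N_k$ within distance $s^k$ of one of its vertices.
\item For each $y\in N_k$ whose attached items have total weight greater than $8s^k$, create a new live item $J$, called a \emph{bundle of level $k$}. The attached items become its \emph{members} and cease to be live. The vertex set of $J$ is the union of their vertex sets, and $w(J)=4s^k$.
\end{itemize}
The bundle $J$ lies in $B(y,2s^k)$, so its weight is also at least its diameter. A bundle weighs less than half as much as its members together, and no item is a member of two bundles. Therefore
\begin{equation}\label{eq:total}
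\sum_{\text{all items }I}w(I)\le 2W.
\end{equation}

For $0\le j<L$, let $\mathcal A_j$ be the set of items that are live after round $j-1$, except for the basic items heavier than $s^{j-1}$. Every item of $\mathcal A_j$ has weight at most $4s^{j-1}\le s^j$. In round $j-1$ it was attached to, or created at, a point $y\in N_{j-1}$, and it lies in $B(y,2s^{j-1})$. The items of $\mathcal A_j$ belonging to one point $y$ have total weight at most $8s^{j-1}$.

A ball \emph{cuts} a set if it contains some but not all of its vertices. If the radius is uniform in $[s^j,2s^j]$, the ball cuts a set $A$ with probability at most $\diam(A)/s^j$. Call a radius \emph{good} for the center $(x,j)$ if the resulting ball cuts at most $s^d$ items of $\mathcal A_j$. The items that it can cut belong to the $O(s^d)$ points of $N_{j-1}\cap B(x,3s^j)$, so their total weight is $O(s^{d+j-1})$. A uniform radius thus cuts $O(s^{d-1})$ of them in expectation. By Markov's inequality, it fails to be good with probability $O(1/s)$.

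We now fix the selection used in the analysis. Each center takes the first good radius among its first $h$ draws. If there is none, the center is \emph{unlucky} and takes its last draw. A center is unlucky with probability $O(s^{-h})$. The items do not depend on the draws, so different centers behave independently.

For a nonempty set or an item $A$, let $X_j(A)$ be the number of cells of $P_j$ that meet $A$, minus one. We say that $P_j$ \emph{splits} $A$ if $X_j(A)\ge1$.

\begin{lemma}\label{lem:cut}
Let $0\le j<L$, and let $I$ be an item with $w(I)\le s^j$. Let $Y_j(I)$ be the indicator of the event that the ball of some unlucky center of level $j$ cuts $I$. Then
\[
\Ex[X_j(I)]=O\big(w(I)/s^j\big)\qquad\text{and}\qquad \Ex[X_j(I)Y_j(I)]=O\big(w(I)/s^{j+h}\big).
\]
\end{lemma}
\begin{proof}
A center $z$ of level $k\ge j$ can cut $I$ only if it is within distance $3s^k$ of a fixed vertex of $I$. This leaves $O(1)$ centers per level. Let $Z_z$ indicate that the selected ball of $z$ cuts $I$. A union bound over the draws of $z$ gives $\Ex[Z_z]\le(h+1)w(I)/s^k$. Hence $\lambda=\sum_z\Ex[Z_z]=O(w(I)/s^j)=O(1)$.

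Vertices of $I$ that lie on the same side of every cutting ball of level at least $j$ are in the same cell of $P_j$. So $X_j(I)+1\le\prod_z(1+Z_z)$, and independence gives $\Ex[X_j(I)]\le e^\lambda-1=O(\lambda)$.

For a center $z$ of level $j$, let $Z'_z$ indicate that $z$ is unlucky and its ball cuts $I$. The last draw is independent of the first $h$, so $\Ex[Z'_z]=O(s^{-h})\,w(I)/s^j$. Moreover, $X_j(I)Z'_z\le2Z'_z\prod_{z'\ne z}(1+Z_{z'})$, whose expectation is at most $2e^\lambda\Ex[Z'_z]$. Summing over the $O(1)$ relevant centers of level $j$ proves the second bound.
\end{proof}

\subsection{Constructing a solution of small excess}\label{sec:structure}

Order $R$ linearly so that every cell of every level is an interval. We modify $G_0$ while keeping it a union of an admissible multigraph on $U$ and of short cycles partitioning $R\setminus U$. The edges of the multigraph and the short cycles are called \emph{pieces}.

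Each basic item \emph{holds} one piece, namely itself. We process the bundles in order of creation. A bundle $J$ of level $k$ collects all pieces held by its members. It keeps those that $P_{k+1}$ does not split, and replaces the others as follows.
\begin{itemize}
\item \emph{Split edges of the multigraph.} If there are $m$ of them, list their ends in order, with repetitions, as $u_1,\dots,u_{2m}$. Replace the $m$ edges by one copy of $u_tu_{t+1}$ for each odd $t<2m$ and two copies for each even $t<2m$, omitting loops.
\item \emph{Split short cycles.} List their vertices in order, and divide the list into consecutive groups with the same sizes as the cycles. Replace the cycles by one cycle on each group, visiting the group in order.
\end{itemize}
In the first replacement, each entry $u_t$ receives an odd number of edge ends, and all entries become connected. So the multigraph remains admissible. The second replacement preserves the number of short cycles and their sizes.

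The pieces \emph{held} by $J$ are the kept and the replacement pieces, as they stand at this moment. All their vertices belong to $J$. The edges of the replacement pieces are the \emph{new edges of $J$}, and $\nu(J)$ denotes their number. We regard them as new objects even if they are parallel to removed edges. Let $k(J)$ be the level of $J$, and let $G_1$ be the multigraph obtained after all bundles are processed.

\begin{lemma}\label{lem:patch}
The following hold for $0\le j<L$.
\begin{enumerate}
\item[(a)] Every new edge of a bundle $J$ has weight at most $4s^{k(J)}$. At most $8$ new edges of $J$ leave any given cell, and at most $4X_j(J)$ are split by $P_j$.
\item[(b)] Let $I$ be a basic item or a bundle of level less than $j$. Among the edges of the pieces held by $I$, at most $KX_j(I)$ are split by $P_j$, and at most $K$ of these leave any given cell.
\item[(c)] $\Ex\big[\sum_J s^{k(J)}\nu(J)\big]=O(W/s)$.
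\item[(d)] The number $e_j$ of edges of $G_1$ split by $P_j$ satisfies $\Ex[e_j]=O(W/s^j)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The weight bound is the bound on the diameter of $J$. Each gap between consecutive vertices of the linear order is spanned by at most two new edges from each of the two replacements. An edge leaving a cell spans one of the two gaps at its ends. A new edge split by $P_j$ spans the gap that follows one of the cells of $P_j$ meeting $J$, other than the last such cell.

(b) A basic item has at most $K$ edges, which settles that case. If $I$ is a bundle of level $k<j$, every piece split by $P_j$ is also split by $P_{k+1}$, so it is not a kept piece. The edges in question are therefore new edges of $I$, and (a) applies because $K\ge8$.

(c) Let $J$ have level $k$. Each replaced piece contains an edge split by $P_{k+1}$, and there are at most $K$ new edges per replaced piece. By (b), $\nu(J)\le K^2\sum_I X_{k+1}(I)$, where $I$ ranges over the members of $J$. Lemma \ref{lem:cut} gives $\Ex[s^k\nu(J)]=O(\sum_I w(I)/s)$. Now sum over $J$ and use \eqref{eq:total}.

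(d) A basic item $I$ has at most $K$ edges and is split with probability $O(w(I)/s^j)$. This follows from Lemma \ref{lem:cut} if $w(I)\le s^j$, and is trivial otherwise. A bundle $J$ of level less than $j$ contributes at most $4X_j(J)$ new edges, which is $O(w(J)/s^j)$ in expectation. The remaining bundles contribute at most $s^{-j}\sum_J s^{k(J)}\nu(J)$ new edges. The claim follows from \eqref{eq:total} and (c).
\end{proof}

\begin{lemma}\label{lem:excess}
$\displaystyle \Ex\Big[\sum_{i=0}^{L-1}\sum_{S\in P_i}s^{i+1}\max\{\delta_{G_1}(S)-r/3,\,0\}\Big]=O(W/s)$.
\end{lemma}
\begin{proof}
Call an edge of $G_1$ \emph{exceptional at level $i$} if at least one of the following holds:
\begin{enumerate}
\item $i+h<L$ and the edge is split by $P_{i+h}$;
\item it is a new edge of a bundle of level greater than $i$;
\item it is an edge of a basic item of weight greater than $s^{i+2}$;
\item for some $j$ with $i\le j<L$, it is split by $P_j$ and lies in a piece held by an item $I\in\mathcal A_j$ with $Y_j(I)=1$.
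\end{enumerate}

We first show that only $O(s^d)$ edges leaving a cell $S\in P_i$ are not exceptional at level $i$. These edges are of three kinds.

\emph{Edges of basic items with weight in $(s^{i-1},s^{i+2}]$.} The cell $S$ can be covered by $O(1+(s^i/t)^d)$ balls of radius $t$. Applying Lemma \ref{lem:sparse} with $t=s^{i-1},2s^{i-1},4s^{i-1},\dots$ shows that $O(\log s+s^d)=O(s^d)$ such items meet $S$. Each has at most $K$ edges.

\emph{New edges of bundles of level $i$.} By the packing bound, $O(1)$ such bundles meet $S$. Each contributes at most $8$ edges, by Lemma \ref{lem:patch}(a).

\emph{Edges of basic items with weight at most $s^{i-1}$, and new edges of bundles of level less than $i$.} Let $uv$ be such an edge, with $u\in S$, and let $j$ be the largest index such that $P_j$ splits it. Then $i\le j<L$, and $j<i+h$ because condition 1 fails. The edge exists once the bundles of level less than $j$ have been processed, and it lies in a piece held by an item $I\in\mathcal A_j$. By the choice of $j$, we have $\varphi_j(u)\ne\varphi_j(v)$. The ball of the earlier of these two centers contains exactly one of $u$ and $v$, so it cuts $I$. This center is not unlucky, because condition 4 fails. It is within distance $3s^j$ of $u$, hence within $7s^j$ of a fixed vertex of $S$. So there are at most $h$ choices for $j$, then $O(1)$ choices for the center, at most $s^d$ choices for $I$, and at most $K$ choices for the edge, by Lemma \ref{lem:patch}(b).

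For large $s$, the total of $O(s^d)$ is at most $r/3$. An edge leaves at most two cells of each level. The sum in the lemma is therefore at most $2\sum_i s^{i+1}E_i$, where $E_i$ is the number of edges exceptional at level $i$. We bound the expected contribution of each condition to $\sum_i s^{i+1}E_i$.
\begin{enumerate}
\item By Lemma \ref{lem:patch}(d), the contribution is $\sum_{i<L-h}s^{i+1}\Ex[e_{i+h}]=O(Ls^{1-h}W)$.
\item A new edge of a bundle of level $k$ contributes $\sum_{i<k}s^{i+1}=O(s^k)$. By Lemma \ref{lem:patch}(c), the expected total is $O(W/s)$.
\item An edge of a basic item $I$ contributes $O(w(I)/s)$, as the sum is geometric. The total is $O(W/s)$.
\item By Lemma \ref{lem:patch}(b), a pair $(j,I)$ accounts for at most $KX_j(I)Y_j(I)$ edges, each contributing $\sum_{i\le j}s^{i+1}=O(s^{j+1})$. By Lemma \ref{lem:cut} and \eqref{eq:total}, the expected total is $O(Ls^{1-h}W)$.
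\end{enumerate}
Finally, $Ls^{1-h}\le1/s$ by \eqref{eq:par}.
\end{proof}

Long cycles may have merged in $G_1$. They contain enough vertices to restore the number of cycles cheaply.

\begin{proposition}\label{pro:structure}
For the selection above, there is a partition $H$ of $R$ into as many cycles as $H^*_R$, depending on the draws, such that
\[
\Ex[c(H)]\le\big(1+12/K+O(1/s)\big)W\qquad\text{and}\qquad\Ex[\Phi(H)]=O(W/s).
\]
\end{proposition}
\begin{proof}
Keep the short cycles of $G_1$. Turn each component of its admissible multigraph into a cycle by shortcutting an Euler tour, and call the resulting graph $G_2$. Every cycle of $G_2$ on $U$ has more than $K$ vertices. The graph $H^*_R$ has at most $|U|/K$ long cycles, so $G_2$ has $a$ fewer cycles than $H^*_R$ for some $0\le a\le|U|/K$.

On each cycle of $G_2$ with $t>K$ vertices, mark $\lfloor t/3\rfloor-1\ge t/6$ disjoint subpaths of three vertices. At least $|U|/6$ paths are marked. Let $M$ be the union of the $a$ lightest ones, so that $c(M)\le(6/K)\,c(G_2)$. Close each path of $M$ into a triangle, and shortcut the old cycles past the vertices of $M$. Every old cycle retains at least three vertices. The result $H$ has the required number of cycles.

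For every pseudometric $c'$ on $R$, the triangle inequality gives
\[
c'(G_2)\le c'(G_1)\qquad\text{and}\qquad c'(H)\le c'(G_2)+2c'(M).
\]
Taking $c'=c$ yields $c(H)\le(1+12/K)\,c(G_1)$, and $\Ex[c(G_1)]\le W+O(W/s)$ by Lemma \ref{lem:patch}(a) and (c). Taking for $c'$ the indicator that a pair is separated by $S$ yields $\delta_H(S)\le3\delta_{G_1}(S)$ for every $S$. So the first terms of $\Phi(H)$ sum to at most $6\sum_i s^{i-h}e_i$, whose expectation is $O(Ls^{-h}W)=O(W/s)$. The second terms sum to at most three times the sum in Lemma \ref{lem:excess}.
\end{proof}

\begin{theorem}\label{thm}
Fix $d\ge1$ and $0<\varepsilon\le1$. For every metric of doubling dimension at most $d$ and every $1\le p\le n/3$, Algorithm \ref{alg} returns a feasible H$p$MP solution $H$ in $n^{4+o(1)}$ time, and $c(H)\le(1+\varepsilon)c(H^*)$ with probability at least $1/2$. The best of $\lceil\log_2n\rceil$ independent runs meets this bound with probability at least $1-1/n$.
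\end{theorem}
\begin{proof}
We may assume that $\beta>0$. One choice available to the knapsack step is to let $q_R$ be the number of cycles of $H^*$ in $R$. By Propositions \ref{pro:dp} and \ref{pro:structure}, summed over the regions,
\[
\Ex[c(H)]\le\big(1+12/K+O(1/s)\big)c(H^*)+O(n).
\]
Since $c(H^*)\ge n^2$ and $12/K\le0.12\,\varepsilon$, this is at most $(1+\varepsilon/2)c(H^*)$ for large $n$. Markov's inequality, applied to $c(H)-c(H^*)\ge0$, gives the probability bounds. Proposition \ref{pro:dp} takes $\sum_R|R|^4n^{o(1)}\le n^{4+o(1)}$ time, and all other steps take $O(n^3)$ time.
\end{proof}

The next section supplies the dynamic program on which this proof relies.

\subsection{Finding solutions of small excess}\label{sec:dp}

We now prove Proposition \ref{pro:dp}. The region $R$ and the draws are fixed.

\paragraph{Candidate cells.}
The algorithm does not know the right selection, so it considers every \emph{candidate cell}, that is, every set, together with its level, that is a cell under some selection. The cell of level $i$ containing $v$ lies in $B(v,4s^i)$. It is therefore determined by the radii of the centers $(x,j)$ with $j\ge i$ and $c(x,v)\le6s^j$. There are $O(L)$ such centers. By \eqref{eq:par}, each vertex lies in at most $(L+1)(h+1)^{O(L)}=n^{o(1)}$ candidate cells.

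The division of a candidate cell of level $i\ge1$ into children is determined by the radii of $O(s^d)$ centers of level $i-1$. So there are $(h+1)^{O(s^d)}=n^{o(1)}$ possible divisions. Their parts are again candidate cells, because radii at different levels can be selected freely. Thus all candidate cells can be generated from $R$ downwards.

\paragraph{States.}
Let $S$ be a candidate cell of level $i$, and put $\Delta=4s^i\ge\diam(S)$. The \emph{portals} of $S$ are the $O(s^{hd})$ points of a fixed $s^{i-h}$-net of $S$. When working on $S$ and one of its divisions, we use the portals of $S$ and of its children.

A \emph{state} $(q,m,\mathcal T)$ consists of integers $0\le q,m\le|S|$ and a multiset $\mathcal T$ of at most $s^{2d+2}$ \emph{labels}. A label is a triple $(a,b,\sigma)$, where $a$ and $b$ are portals and $\sigma\in\{1,2,3\}$. We identify $(a,b,\sigma)$ with $(b,a,\sigma)$. A \emph{realization} of the state on a subset of $S$ is a partition of that subset into
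\begin{itemize}
\item $q$ cycles, each with at least three vertices;
\item for each label $(a,b,\sigma)$, a path with at least $\sigma$ vertices, whose ends are assigned to $a$ and $b$ (the two ends coincide if the path has one vertex);
\item a \emph{spare path} with at least $m$ vertices, which is empty if $m=0$.
\end{itemize}
The \emph{cost} of a realization is the weight of all its cycles and paths, plus the distances from the ends of the labeled paths to their assigned portals.

The following \emph{moves} lead from one state to another, at the stated prices.
\begin{itemize}
\item \emph{Take}, at price $2\Delta$: for some $1\le\sigma\le\min\{m,3\}$ and some portal $a$, decrease $m$ by $\sigma$ and add the label $(a,a,\sigma)$.
\item \emph{Store}, at price $\Delta$: remove a label $(a,b,\sigma)$ and increase $m$ by $\sigma$.
\item \emph{Join}, at price $c(b,a')$: replace $(a,b,\sigma)$ and $(a',b',\sigma')$ by $(a,b',\min\{\sigma+\sigma',3\})$.
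\item \emph{Close}, at price $c(a,b)$: remove a label $(a,b,3)$ and increase $q$ by one.
\item \emph{Shift}, at price $c(a,a')$: replace $(a,b,\sigma)$ by $(a',b,\sigma)$.
\end{itemize}
Each move turns any realization of the old state into a realization of the new one. Take removes the first $\sigma$ vertices of the spare path, or the whole spare path if $\sigma=m$. Store appends a path to the spare path. Join and Close add one edge, and Shift reassigns one end. By the triangle inequality, the cost grows by at most the price.

States realized on disjoint subsets of $S$ can also be \emph{added}, by adding their integers and uniting their multisets. The price is $\Delta$ if both have $m>0$, which pays for concatenating the spare paths, and zero otherwise.

\paragraph{The computation.}
A state is \emph{final} for $S$ if it has at most $r$ labels and uses only portals of $S$. We compute a value for each final state, in order of increasing level. If $i=0$, the only starting state is $(0,|S|,\emptyset)$, with value $\Delta|S|$. It is realized by any path through $S$. If $i\ge1$, then for each division the starting states are the sums of one final state per child. Their least values, including the prices of the additions, are found by adding the children one at a time. A shortest path computation over the moves then gives the least value with which each final state can be reached. We keep the minimum over all divisions.

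By induction, a final state of finite value has a realization on $S$ whose cost is at most that value, and back pointers recover it. We let $H_{R,q}$ be the realization of $(q,0,\emptyset)$ at the cell $R$ of level $L$. It is a partition of $R$ into exactly $q$ cycles.

There are $(\log n)^{O(1)}$ labels. By \eqref{eq:par}, there are $(\log n)^{O(\sqrt{\log n})}=n^{o(1)}$ multisets, and so $|S|^2n^{o(1)}$ states, each with $n^{o(1)}$ moves. Adding a child takes $|S|^4n^{o(1)}$ time, by trying all pairs of states. The same bound holds for all the work on $S$. Each vertex lies in $n^{o(1)}$ candidate cells, so the total time is $|R|^4n^{o(1)}$.

\paragraph{The value.}
Fix a selection and a partition $H$ of $R$ into $q$ cycles. We exhibit a way of reaching $(q,0,\emptyset)$ with value at most $c(H)+O(\Phi(H)+|R|)$.

For a cell $S$ of level $i$, the induced subgraph $H[S]$ consists of cycles and $\delta_H(S)/2$ paths, where an isolated vertex counts as a path. For such a path $Q$, put $\sigma(Q)=\min\{|V(Q)|,3\}$. Call any $r$ of the paths \emph{active}, or all of them if there are fewer, and call the others \emph{inactive}. There are at most $\max\{\delta_H(S)-r,0\}$ inactive paths. Define a final state $\tau(S)$ as follows. Its first entry counts the cycles of $H[S]$, and its second entry is the sum of $\sigma(Q)$ over the inactive paths. Each active path $Q$ has a label made of $\sigma(Q)$ and the portals of $S$ nearest to its ends. At level $L$ we have $\tau(R)=(q,0,\emptyset)$.

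The \emph{fragments} of $S$ are the active and inactive paths of its children. If $i=0$, they are instead the single vertices of $S$, all regarded as inactive. Start from the sum of the states $\tau(S')$ of the children $S'$, or from $(0,|S|,\emptyset)$ if $i=0$. Every component of $H[S]$ is either a cycle already counted in a child or a concatenation of fragments.

Treat the components of the second kind one at a time. Go through the fragments of the component in order. For an inactive fragment $Q$, first create a label by a Take with $\sigma=\sigma(Q)$. Join the label of each fragment to the label built from the preceding ones. At the end, Close the label if the component is a cycle, Shift its two portals to those prescribed by $\tau(S)$ if it is an active path, and Store it otherwise.

Every Take is possible, because $m$ is always at least the sum of $\sigma(Q)$ over the inactive fragments not yet taken. Every Close is possible, because cycles of $H$ have at least three vertices. At most $O(s^d)\,r+r+2\le s^{2d+2}$ labels are present at any time. The last state is $\tau(S)$.

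To bound the prices, let the \emph{error} of a fragment end be its distance to the portal representing it. The error is at most $s^{i-1-h}$ for an active fragment, and at most $\Delta$ for an inactive one. A Join or Close corresponds to an edge of $H$, and its price is at most the weight of that edge plus the errors of the two ends involved. Each edge of $H$ occurs once in this way, at the lowest cell containing both its ends. A Shift costs at most the error of one end plus $s^{i-h}$, and there are at most $\delta_H(S)$ Shifts. Each fragment end is involved in at most one of these moves. All remaining prices, including the starting value at level 0, amount to $O(\Delta)$ per inactive fragment and $\Delta$ per inactive path of $S$.

Now sum over all cells. Besides $c(H)$, a cell $S$ of level $i<L$ is charged $O(s^{i-h})$ per edge leaving it and $O(s^{i+1})$ per inactive path, counting the work on both $S$ and its parent. The fragments at level 0 add $O(|R|)$. The total is $c(H)+O(\Phi(H)+|R|)$, which proves Proposition \ref{pro:dp}. \qed

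\medskip
The argument allows any fixed lower bound on the sizes of the cycles. With $p=n/\ell$, the next result covers the exact cycle partitioning problem of \cite{GoeWil95} for fixed cycle size $\ell$, in fixed doubling dimension.

\begin{proposition}
For every fixed $\ell\ge3$, Theorem \ref{thm} also holds when $p\le n/\ell$ and every cycle must have at least $\ell$ vertices. The hidden constants then depend on $\ell$ as well.
\end{proposition}
\begin{proof}
Put $K=\lceil100\ell/\varepsilon\rceil$. Replace the minimum size 3 by $\ell$ in Lemma \ref{lem:scale} and the definition before it, in the range of $q$, and in the labels, realizations and moves. The exchanges in Lemma \ref{lem:sparse} and Section \ref{sec:structure} preserve the sizes of short cycles, so they need no change. In Proposition \ref{pro:structure}, mark $\lfloor t/\ell\rfloor-1\ge t/(2\ell)$ subpaths of $\ell$ vertices on a cycle with $t>K$ vertices. The term $12/K$ becomes $4\ell/K\le0.04\,\varepsilon$.
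\end{proof}

\section{Conclusion}\label{sec:conc}

We have shown that the H$p$MP has a randomized approximation scheme in every fixed doubling dimension, for all feasible $p$, with running time $n^{4+o(1)}$ for fixed $\varepsilon$. In these metrics, and in particular in the Euclidean plane, prescribing the number of cycles is no obstacle to approximating the optimum arbitrarily well.

The result is theoretical, and we report no computational experiments. The analysis requires $n$ to be very large in terms of $d$ and $\varepsilon$, so the scheme is not a practical substitute for the algorithms of \cite{Erd16,SoaPer22}.

Three questions remain open here. The first is whether the scheme can be made deterministic. The second is whether a polynomial time scheme exists for shortest path metrics of planar graphs, where the packing bound behind Lemma \ref{lem:sparse} fails. The third is whether, in general metrics, the H$p$MP can be approximated as well as the TSP.

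\end{document}
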